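\documentclass[12pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\usp}{u_{\mathrm{sp}}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}

\begin{document}

\title[Optimal ladders for Swapping on the BEG model]{Optimal ladders for the Swapping Algorithm in the first order regime of the mean-field Blume-Emery-Griffiths model}
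\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 60J10. Secondary: 60K35}

\begin{abstract}
Ebbers, Kn\"opfel, L\"owe and Vermet showed that the Swapping Algorithm is exponentially slow on the mean-field Blume-Emery-Griffiths model when its temperatures cross the first order transition. We let each of the $M+1$ replicas have its own temperature and coupling, taken from a large fixed box, and we allow swaps along any graph. For $N$ spins, $2\le M\le N$, and a target on the first order line or on its ordered side, the best spectral gap is $\exp(-\Theta(N/M^2))$ up to polynomial factors. Hence order $\sqrt{N/\log N}$ replicas are necessary and sufficient for rapid mixing. For a target on the line and $1\ll M\ll\sqrt{N/\log N}$, the best gap is $\exp(-(L^2/8+o(1))N/M^2)$, where $L$ is an explicit length of the line between the target and the tricritical point. For such a target, every rapidly mixing ladder contains a path which follows the line, within distance $O(\log N/N)$, into any fixed neighborhood of the tricritical point.
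\end{abstract}

\maketitle

\section{Introduction}

Local Markov chains such as the Metropolis algorithm are the usual means of sampling a Gibbs measure. They become exponentially slow when the measure has well separated modes. Geyer's Swapping Algorithm \cite{Geyer}, also known as Parallel Tempering, therefore runs several replicas at different parameter values and lets them exchange their states. We call the list of these values, together with the graph of permitted exchanges, a \emph{ladder}. Only one entry of the ladder, the target, is prescribed. A theorem on slow mixing thus always raises the question whether another ladder would have done better.

For ladders in which only the temperature varies, Madras and Zheng \cite{MZ} proved rapid mixing on the Curie-Weiss model. Bhatnagar and Randall \cite{BR04,BR16} proved torpid mixing on the mean-field Potts model and attributed it to the first order phase transition. General conditions for both kinds of behavior are due to Woodard, Schmidler and Huber \cite{WSH1,WSH2}; see also Lee and Shen \cite{LS}. Ebbers, Kn\"opfel, L\"owe and Vermet \cite{EKLV} tested the role of the order of the transition on the mean-field Blume-Emery-Griffiths (BEG) model. In its phase diagram a first order line and a second order line meet at a tricritical point \cite{EOT}; its Glauber dynamics is studied in \cite{KOT}. With a fixed coupling and linearly many equally spaced inverse temperatures, \cite{EKLV} finds rapid mixing when the ladder crosses the second order line, and torpid mixing when it crosses the first order line.

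A first order transition can be overcome by leaving the model. The entropy dampening distributions of \cite{BR16} make Simulated Tempering rapid on the mean-field Potts model, and Rudzis \cite{Rud} recently obtained a polynomial relaxation time for Parallel Tempering on that model by including the entropy in the energy function. In the simulation literature one often stays inside the model and varies several of its parameters \cite{YdP,SKO}. The idea of connecting coexisting phases through the critical end point of their coexistence line also comes from there, see the review \cite{BW}. The choice of the path and of the spacing has been optimized for diffusion approximations, or under idealized assumptions on the local moves, in \cite{NH,ARR,SRCB}. We know of no result which determines the best spectral gap of the actual chain over all ladders of a model with a first order transition.

The aim of this paper is to do so for the BEG model, whose two parameters make it the natural test case. We compare all ladders of $M+1$ BEG measures on $N$ spins, with parameters in a large fixed box and with an arbitrary swap graph. There are three results.

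First, let the target lie on the first order line or on its ordered side. This includes the whole torpid regime of \cite{EKLV}. For $2\le M\le N$ the best gap is then $\exp(-\Theta(N/M^2))$, up to polynomial factors (Theorem \ref{thm:order}). So the torpid mixing theorem of \cite{EKLV} does not extend to all BEG ladders, and rapid mixing becomes possible exactly when $M$ reaches the order $\sqrt{N/\log N}$.

Second, for a target on the line and $1\ll M\ll\sqrt{N/\log N}$, we find the constant in the exponent (Theorem \ref{thm:sharp}). It is given by a thermodynamic length in the sense of \cite{Crooks}. The metric is the sum of the Fisher metrics of the ordered and the disordered phase, and the length has to be measured along the first order line.

Third, torpid mixing does extend to all ladders which touch the line and fail to follow it (Theorem \ref{thm:rigid} and Corollary \ref{cor:detour}). For a target on the line, a polynomial gap forces the ladder to track the line, with precision $O(\log N/N)$, into any fixed neighborhood of the tricritical point. For a path with short steps that goes all the way to the tricritical point, this precision suffices. In particular, a detour around the tricritical point is of no use for such a target.

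The paper is organized as follows. Section 2 defines the algorithm on a general ladder. Section 3 introduces the model and states the results. The constructions are carried out in Section 4, and the bounds valid for all ladders are proved in Section 5. The appendices collect some general inequalities and the analysis of the free energy. The proofs do not use the mixing theorems of \cite{EKLV}.

\section{Swapping on a general ladder}

Let $N\ge2$ and $\Omega=\{-1,0,1\}^N$, and let $(\pi_\theta)_{\theta\in\R^2}$ be a family of positive probability measures on $\Omega$. Two configurations are neighbors if they differ in exactly one spin. The Metropolis chain $T_\theta$ moves from $\sigma$ to a neighbor $\sigma'$ with probability
\[
T_\theta(\sigma,\sigma')=\frac1{4N}\min\Big\{1,\frac{\pi_\theta(\sigma')}{\pi_\theta(\sigma)}\Big\},
\]
and stays at $\sigma$ with the remaining probability.

Fix $B>0$. A \emph{ladder} is a graph $(V,E)$ with $|V|=M+1$ and $E\neq\emptyset$, together with parameters $\theta_v\in[0,B]^2$ for $v\in V$. The parameters may repeat, and the ladder may depend on $N$. A \emph{path ladder} has $V=\{0,\dots,M\}$ and the edges $\{i,i+1\}$. We write $\pi_v=\pi_{\theta_v}$, $T_v=T_{\theta_v}$ and $\pi=\bigotimes_v\pi_v$.

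Two kernels act on $\Omega^V$. Each does nothing with probability $1/2$. Otherwise, $P$ picks a uniform vertex $v$ and updates $x_v$ by $T_v$. The kernel $Q$ picks a uniform edge $e$ and proposes the state $x^e$ in which the two coordinates of $e$ are exchanged. It accepts with probability $\min\{1,\pi(x^e)/\pi(x)\}$. The Swapping Algorithm is $QPQ$. On a path ladder this is the chain used in \cite{MZ,EKLV}.

Write $\cE_W(F)=\langle F,F-WF\rangle$ for the Dirichlet form of a reversible kernel $W$. Then
\begin{align*}
\cE_P(F)&=\frac1{2(M+1)}\sum_{v\in V}\E_\pi\,\cE_{T_v}(F),\\
\cE_Q(F)&=\frac1{4|E|}\sum_{e\in E}\sum_x\min\{\pi(x),\pi(x^e)\}\,\big(F(x)-F(x^e)\big)^2,
\end{align*}
where $\cE_{T_v}$ acts on the coordinate $x_v$. The operator $QPQ$ is nonnegative, so its spectral gap is $\Gap(QPQ)=\inf_F\cE_{QPQ}(F)/\Var_\pi F$. We will work with $\cE:=\cE_P+\cE_Q$. By Lemma \ref{lem:forms},
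\begin{equation}\label{eq:forms}
\tfrac13\,\cE\le\cE_{QPQ}\le4\,\cE .
\end{equation}

\section{Results}

Let $S_N(\sigma)=\sum_k\sigma_k$ and $R_N(\sigma)=\sum_k\sigma_k^2$. The mean-field BEG model with inverse temperature $\beta$ and coupling $K$ is
\[
\pi_\theta(\sigma)=\frac1{Z(\theta)}\exp\Big(-\beta R_N(\sigma)+\frac JN S_N(\sigma)^2\Big),\qquad \theta=(\beta,J),\quad J=\beta K .
\]
In these coordinates the ladders of \cite{EKLV} lie on rays through the origin.

The macrostate of $\sigma$ is $z=(m,q)=(S_N/N,R_N/N)$. It lies in the triangle $|m|\le q\le1$. Let $s(z)$ be the entropy of the probability vector $(\frac{q-m}2,1-q,\frac{q+m}2)$, and put
\[
U(z)=(-q,m^2),\qquad f_\theta(z)=s(z)+\theta\cdot U(z),\qquad g_\theta(m)=\max_q f_\theta(m,q).
\]
We call $z$ a \emph{type} if the set $\A_z$ of configurations with macrostate $z$ is nonempty. There are at most $(N+1)^2$ types, and $|\A_z|=N^{O(1)}e^{Ns(z)}$ by Stirling's formula. Moreover, $f_\theta$ changes by $O(\log N/N)$ when $z$ moves by $O(1/N)$. Hence, uniformly for bounded $\theta$,
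\begin{equation}\label{eq:stirling}
\pi_\theta(\A_{z'})=N^{O(1)}\exp\big(N(f_\theta(z)-\max f_\theta)\big)
\end{equation}
whenever $z'$ is a type within distance $O(1/N)$ of $z$.

The function $g_\theta$ is even. We show in Appendix B that it has the following shape:
\begin{equation}\label{eq:shape}
\begin{gathered}
g_\theta\text{ decreases strictly on }[0,m_s]\text{ and on }[m_+,1],\\
\text{and increases strictly on }[m_s,m_+],
\end{gathered}
\end{equation}
where either $0=m_s\le m_+<1$ or $0<m_s<m_+<1$. Let $z_+,z_-,z_0$ be the maximizers of $f_\theta$ on the lines $m=m_+$, $m=-m_+$ and $m=0$. Put
\[
\phi_+=g_\theta(m_+),\qquad\phi_0=g_\theta(0)=\log(1+2e^{-\beta}),\qquad\Delta=\phi_+-\phi_0 .
\]
All of these are functions of $\theta$. Note that $z_0=(0,2/(e^\beta+2))$, that $\phi_0$ is convex, and that $\nabla\phi_0=U(z_0)$.

The \emph{first order line} is the set $\{m_+>0,\ \Delta=0\}$, on which three phases coexist. Our targets lie in
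\[
\mathcal R=\{\theta:\ \beta>\log4,\ m_+>0,\ \Delta\ge0\}.
\]
In the notation of \cite{EOT,EKLV} this is the region $\beta>\log4$, $K\ge K_c^{(1)}(\beta)$.

The line has a simple parametrization. For $y>0$ let $u=u_0(y)\in(0,1)$ be the solution of
\[
-\frac{\log(1-u)}u=\frac y2\coth\frac y2,
\]
and define $\gamma(y)=(\beta,J)$ by
\begin{equation}\label{eq:Theta}
e^\beta=2(\cosh y-1)\frac{1-u}u-2,\qquad J=\frac{y\tanh(y/2)}{2u}.
\end{equation}
Let $\gamma(0)=(\log4,3/2)$. This is the tricritical point. The following is also proved in Appendix B.

\begin{proposition}\label{prop:land}
\begin{enumerate}
\item[(i)] The set $\{m_+>0\}$ is open. On it $z_+$ and $\phi_+$ are analytic, $g_\theta''(m_+)<0$, $\nabla\phi_+=U(z_+)$, and $\Hess\phi_+$ is positive definite.
\item[(ii)] The maps $\gamma$ and $z_+\circ\gamma$ are analytic on $[0,\infty)$, and $m_+(\gamma(0))=0$. For $y>0$ we have $z_+(\gamma(y))=u_0(y)\coth(y/2)\,(1,\coth y)$.
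\item[(iii)] The map $\gamma$ is a bijection from $(0,\infty)$ onto the first order line, with inverse $y(\theta):=2Jm_+(\theta)$. In a neighborhood of any compact arc of the line, $|\theta-\gamma(y(\theta))|\le C|\Delta(\theta)|$.
\item[(iv)] For $\theta_*\in\mathcal R$ there are a Lipschitz curve $\vartheta:[0,1]\to(0,\infty)^2$ from $\gamma(0)$ to $\theta_*$ and a number $\xi_0\in[0,1]$ such that $z_+\circ\vartheta$ is Lipschitz,
\[
m_s(\vartheta(\xi))=0\ \text{ for }\xi\le\xi_0,\qquad\Delta(\vartheta(\xi))=\Delta(\theta_*)\ \text{ for }\xi\ge\xi_0 .
\]
If $\theta_*=\gamma(y_*)$, this curve is $\gamma([0,y_*])$.
\end{enumerate}
\end{proposition}

We measure length along the line by
\begin{equation}\label{eq:length}
\begin{gathered}
L(y_*)=\int_0^{y_*}\lambda(y)\,dy,\\
\lambda(y)^2=\gamma'(y)\cdot\frac d{dy}\big[U(z_+(\gamma(y)))+U(z_0(\gamma(y)))\big].
\end{gathered}
\end{equation}
For $y>0$ we have $\lambda^2=\gamma'\cdot\Hess(\phi_++\phi_0)\gamma'$, and $\gamma'\ne0$ by (iii). So $\lambda$ is positive and smooth on $(0,\infty)$. By (ii), $L$ is finite.

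From now on we fix $\theta_*\in\mathcal R$ and any $B$ so large that $[0,B]^2$ contains the curve in (iv). Constants $c,C>0$ may depend on $\theta_*$ and $B$, but never on $N$, $M$ or the ladder. Let $\Gap^*_{N,M}(\theta_*)$ be the supremum of $\Gap(QPQ)$ over all ladders with $M+1$ vertices, at least one of which has the parameter $\theta_*$.

\begin{theorem}\label{thm:order}
Let $\theta_*\in\mathcal R$. For all $2\le M\le N$,
\[
N^{-C}e^{-CN/M^2}\le\Gap^*_{N,M}(\theta_*)\le N^Ce^{-cN/M^2}.
\]
The lower bound is attained by a path ladder on the curve of Proposition \ref{prop:land}(iv).
\end{theorem}

Since $\min\pi\ge e^{-CNM}$, for $M\le N$ a polynomial mixing time is equivalent to a polynomial inverse gap. This gives

\begin{corollary}
Let $\theta_*\in\mathcal R$ and $2\le M=M(N)\le N$. Rapidly mixing ladders with target $\theta_*$ and $M+1$ replicas exist if and only if $\liminf_N M\sqrt{\log N/N}>0$.
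\end{corollary}

On the line itself we identify the constant.

\begin{theorem}\label{thm:sharp}
Let $\theta_*=\gamma(y_*)$ with $y_*>0$. If $M\to\infty$ and $M^2\log N/N\to0$, then
\[
\lim_{N\to\infty}\frac{M^2}N\log\Gap^*_{N,M}(\theta_*)=-\frac{L(y_*)^2}8 .
\]
The same limit holds if only path ladders are admitted.
\end{theorem}

The last theorem describes the good ladders. Polynomial gaps correspond to $\epsilon$ of order $\log N/N$.

\begin{theorem}\label{thm:rigid}
Let $\theta_*=\gamma(y_*)$ and $0<\eta<y_*$. There are $C,\epsilon_0>0$, depending also on $\eta$, such that the following holds for $\log N/N\le\epsilon\le\epsilon_0$.
\begin{enumerate}
\item[(a)] Suppose a ladder has $\Gap(QPQ)\ge e^{-N\epsilon}$ and a vertex $v_0$ with $|\theta_{v_0}-\theta_*|\le\epsilon$. Then there are a self-avoiding path $v_0,\dots,v_n$ in the ladder and numbers $y_0,\dots,y_n\in(0,2B]$ with $|y_0-y_*|\le C\epsilon$, $y_n\le\eta$ and
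\[
|\theta_{v_k}-\gamma(y_k)|\le C\epsilon,\qquad|y_{k+1}-y_k|\le C\sqrt\epsilon\qquad\text{for all }k.
\]
\item[(b)] Suppose that for a path ladder with $M\le N$ there are numbers $y_0,\dots,y_M\in[0,2B]$ with $y_0=0$ and
\[
|\theta_i-\gamma(y_i)|\le\epsilon,\qquad|y_{i+1}-y_i|\le\sqrt\epsilon\qquad\text{for all }i.
\]
Then $\Gap(QPQ)\ge e^{-CN\epsilon}$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:detour}
Let $0<\eta<y_*$ and $\rho>0$. There is $\epsilon>0$ such that, for large $N$, every ladder with a parameter within $\epsilon$ of $\gamma(y_*)$ and no parameter within $\rho$ of $\gamma(\eta)$ has $\Gap(QPQ)<e^{-\epsilon N}$.
\end{corollary}

Indeed, for small $\epsilon$ the first vertex in (a) with $y_k\le\eta$ lies within $C\sqrt\epsilon$ of $\gamma(\eta)$. The corollary places no restriction on the graph or on the number of replicas. It contains the torpid mixing of Swapping in \cite[Corollary 3.3]{EKLV}: those ladders pass within $O(1/N)$ of a point of the line, and they lie on a ray which misses $\gamma(0)$.

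\begin{remark}
We do not optimize the degrees of the polynomials. The constant in the exponent is determined only for targets on the line.
\end{remark}

\section{Proof of the lower bounds on the gap}

\subsection{Partitioning of the state space}

As in \cite{MZ,BR04}, we record in which mode each replica lies. As in \cite{EKLV}, the partition into modes depends on the replica.

Consider a path ladder with $M\le N$. Assume that there are reference points $\vartheta_i$ in a fixed compact set, with $|\theta_i-\vartheta_i|\le\tau$, an index $j$ and a number $\delta\ge0$ such that
\begin{equation}\label{eq:standing}
\vartheta_0=\gamma(0),\qquad m_s(\vartheta_i)=0\ \text{ for }i\le j,\qquad\Delta(\vartheta_i)=\delta\ \text{ for }i\ge j .
\end{equation}
We will have $\tau=0$ except in Theorem \ref{thm:rigid}(b). Write $X\lesssim Y$ if $X\le(Ne^{N\tau})^CY$, and $X\approx Y$ if $X\lesssim Y\lesssim X$. Thus $\pi_i(\sigma)\approx\pi_{\vartheta_i}(\sigma)$.

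For $i\ge j$ we split $\Omega$ into the three basins
\[
\Omega_i^0=\{|S_N|\le m_s(\vartheta_i)N\},\qquad\Omega_i^\pm=\{\pm S_N>m_s(\vartheta_i)N\}.
\]
For $i<j$ we use the two basins $\Omega_i^+=\{S_N\ge0\}$ and $\Omega_i^-=\{S_N<0\}$. Put $p_i(a)=\pi_i(\Omega_i^a)$ and $z_i^a=z_a(\vartheta_i)$. By \eqref{eq:shape} and \eqref{eq:standing}, the points $z_i^\pm$ are global maximizers of $f_{\vartheta_i}$. So \eqref{eq:stirling} gives
\begin{equation}\label{eq:weights}
p_i(\pm)\approx1\ \text{ for all }i,\qquad p_i(0)\approx e^{-N\delta}\ \text{ for }i\ge j .
\end{equation}
This is the reason for following a level curve of $\Delta$: the disordered phase keeps its weight until it loses its stability at the site $j$.

The \emph{word} $t=t(x)$ of a state $x$ is defined by $x_i\in\Omega_i^{t_i}$. Its law is $p(t)=\prod_ip_i(t_i)$. For a function $F$ put $\bar F(t)=\E_\pi[F\mid t]$ and $\mathcal V(F)=\E_\pi\Var(F\mid t)$. Then
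\begin{equation}\label{eq:decomp}
\Var_\pi F=\mathcal V(F)+\Var_p\bar F .
\end{equation}

\subsection{Speed of convergence within a basin}

\begin{lemma}\label{lem:local}
Let $I\subset[-1,1]$ be an interval on which $g_{\vartheta_i}$ is unimodal, that is, first nondecreasing and then nonincreasing. Let $\Omega_I=\{S_N/N\in I\}$. For all $F:\Omega\to\R$,
\[
\min_{r\in\R}\sum_{\sigma\in\Omega_I}\pi_i(\sigma)(F(\sigma)-r)^2\lesssim\cE_{T_i}(F).
\]
\end{lemma}

\begin{proof}
Replacing $\theta_i$ by $\vartheta_i$ changes both sides by factors $\approx1$. So assume $\theta_i=\vartheta_i$, and drop the index $i$. Changing one spin changes $\pi$ by a bounded factor. Hence $\pi(\sigma)T(\sigma,\sigma')\ge c\,\pi(\sigma)/N$ for neighbors $\sigma,\sigma'$.

Let $\hat F(z)$ be the mean of $F$ on $\A_z$. A transposition of two spins consists of at most two single spin changes, so \eqref{eq:DS} gives
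\begin{equation}\label{eq:intype}
\sum_z\sum_{\sigma\in\A_z}\pi(\sigma)(F(\sigma)-\hat F(z))^2\lesssim\cE_T(F).
\end{equation}
Call two types $z,z'$ adjacent if $\A_z\times\A_{z'}$ contains a pair of neighbors. By permutation symmetry, a uniformly chosen such pair has uniform marginals, and there are at least $|\A_z|$ such pairs. Jensen's inequality yields
\begin{equation}\label{eq:adjtype}
\pi(\A_z)(\hat F(z)-\hat F(z'))^2\lesssim\cE_T(F).
\end{equation}

Now let $z=(m,q)$ and $z'=(m',q')$ be any types with $m,m'\in I$. Join $z$ at fixed $m$ to the maximizer of $f(m,\cdot)$, follow the curve of these maximizers to $m'$, and go at fixed $m'$ to $z'$. Since $f$ is concave in $q$ and $g$ is unimodal on $I$, we have $f\ge\min\{f(z),f(z')\}$ along this curve.

The types are the vertices of a triangulation of mesh $O(1/N)$ whose edges are the adjacent pairs. The vertices of the triangles met by the curve therefore contain a self-avoiding path from $z$ to $z'$. It has at most $(N+1)^2$ steps. By \eqref{eq:stirling}, all its types have probability $\gtrsim\min\{\pi(\A_z),\pi(\A_{z'})\}$. By \eqref{eq:adjtype} and Cauchy-Schwarz,
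\[
\min\{\pi(\A_z),\pi(\A_{z'})\}\,(\hat F(z)-\hat F(z'))^2\lesssim\cE_T(F).
\]
Take for $z'$ the most likely type in $\Omega_I$, and $r=\hat F(z')$. Summing over $z$ and adding \eqref{eq:intype} proves the lemma.
\end{proof}

By \eqref{eq:shape} the lemma applies to every basin. Given $t$, the measure $\pi$ is a product measure. So the Efron-Stein inequality \eqref{eq:ES} gives
\begin{equation}\label{eq:within}
\mathcal V(F)\lesssim\sum_i\E_\pi\,\cE_{T_i}(F)\lesssim\cE(F).
\end{equation}

\subsection{Speed of convergence of the aggregated chain}

We use two kinds of \emph{moves} between words. A \emph{conversion} is any change of the letter at site $0$, or a change between $0$ and $\pm$ at site $j$. A \emph{swap} exchanges two different letters at adjacent sites, provided that it puts no $0$ at a site $i<j$. For a set $\cM$ of moves, closed under reversal, let
\[
\cD_\cM(\bar F)=\sum_{(t,t')\in\cM}\min\{p(t),p(t')\}\,(\bar F(t)-\bar F(t'))^2 .
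\]
We write $\cD$ if $\cM$ is the set of all moves.

The swap of letters $a,b$ on the edge $\{i,i+1\}$ has \emph{cost at most} $\Gamma\ge0$ if there are types $z,z'$ with $\A_z\subset\Omega_i^a\cap\Omega_{i+1}^a$, $\A_{z'}\subset\Omega_i^b\cap\Omega_{i+1}^b$ and
\begin{equation}\label{eq:cost}
\min\{\pi_i(\A_z)\pi_{i+1}(\A_{z'}),\ \pi_i(\A_{z'})\pi_{i+1}(\A_z)\}\gtrsim e^{-N\Gamma}p_i(a)p_{i+1}(b).
\end{equation}
By \eqref{eq:weights} this is symmetric in $a$ and $b$.

\begin{lemma}\label{lem:moves}
If $\cM$ consists of conversions and of swaps of cost at most $\Gamma$, then $\cD_\cM(\bar F)\lesssim e^{N\Gamma}\cE(F)$.
\end{lemma}

\begin{proof}
Consider a conversion between $a$ and $b$ at a site $i\in\{0,j\}$. The function $g_{\vartheta_0}$ is unimodal on $[-1,1]$, and $g_{\vartheta_j}$ is unimodal on $[0,1]$ and on $[-1,0]$. So $\Omega_i^a\cup\Omega_i^b$ lies in a set $\Omega_I$ covered by Lemma \ref{lem:local}. Fix the other coordinates, and let $F^a,F^b$ be the conditional means of $F$ on the two basins. The lemma gives
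\[
\min\{p_i(a),p_i(b)\}(F^a-F^b)^2\lesssim\cE_{T_i}(F).
\]
Average over the other coordinates and use Jensen's inequality. It follows that conversions contribute $\lesssim\cE_P(F)$.

Next fix $e=\{i,i+1\}$, letters $a,b$, and types as in \eqref{eq:cost}. For a word $t$ with $(t_i,t_{i+1})=(a,b)$, let $t'$ be the swapped word. Let $X_t$ be the set of states with word $t$, $x_i\in\A_z$ and $x_{i+1}\in\A_{z'}$. For $x\in X_t$ the state $x^e$ has word $t'$. The ratio $\pi(x^e)/\pi(x)$ is constant on $X_t$, so \eqref{eq:cost} gives
\[
\sum_{x\in X_t}\min\{\pi(x),\pi(x^e)\}\gtrsim e^{-N\Gamma}p(t).
\]
Multiply the inequality
\[
\tfrac13(\bar F(t)-\bar F(t'))^2\le(\bar F(t)-F(x))^2+(F(x)-F(x^e))^2+(F(x^e)-\bar F(t'))^2
\]
by $\min\{\pi(x),\pi(x^e)\}$, and sum over $x\in X_t$ and over $t$. The right side sums to at most $2\mathcal V(F)+4M\cE_Q(F)$. Now use \eqref{eq:within}, and sum over $e$, $a$ and $b$.
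\end{proof}

To bound $\Var_p\bar F$ we cannot simply carry a letter along the ladder. That would shift up to $M$ other letters, and \eqref{eq:weights} allows a polynomial loss for each of them. We need paths that disturb few sites at a time. For two letters such paths are familiar from disordered exclusion processes, see e.g.\ \cite{FM}. For arbitrary alphabets, \cite{LS} uses paths disturbing $O(\log M)$ sites. For a bounded alphabet a bounded number is enough.

\begin{lemma}\label{lem:exchange}
Suppose that at most $r$ different letters occur strictly between the sites $k<l$ of a string $t$. Then $t_k$ and $t_l$ can be exchanged by adjacent transpositions within $[k,l]$, in such a way that every string on the way differs from $t$ in at most $3r+2$ sites.
\end{lemma}

\begin{proof}
The case $r=0$ is trivial. Otherwise pick a letter $b$ occurring between $k$ and $l$, at the sites $k_1<\dots<k_n$, and put $k_0=k$, $k_{n+1}=l$. Exchange successively the pairs of sites
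\[
(k_0,k_1),\dots,(k_n,k_{n+1}),\quad\text{and then}\quad(k_{n-1},k_n),\dots,(k_0,k_1).
\]
The net effect is the exchange of $t_k$ and $t_l$. After each of these steps the string differs from $t$ in at most three sites. Between $k_i$ and $k_{i+1}$ at most $r-1$ letters occur, so each step can be carried out by induction.
\end{proof}

\begin{lemma}\label{lem:words}
$\Var_p\bar F\lesssim\cD(\bar F)$.
\end{lemma}

\begin{proof}
Let $t^i$ be the word $t$ with its letter at site $i$ replaced by $+$. By \eqref{eq:ES},
\[
\Var_p\bar F\le\sum_i\sum_tp(t)(\bar F(t)-\bar F(t^i))^2 .
\]
A \emph{reset} of site $i$ is a path of moves from $t$ to $t^i$ whose words differ from $t$ in a bounded number of sites and contain no more zeros than $t$. By \eqref{eq:weights} all these words have weight $\gtrsim p(t)$. Only $N^{O(1)}$ words are within bounded Hamming distance of a given word. So, after erasing loops, a reset has length $N^{O(1)}$, and each move is used by $N^{O(1)}$ resets. By \eqref{eq:paths} it suffices to show that resets exist.

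Site $0$ is reset by one conversion. If site $k<i$ can be reset from every word, we reset site $i$ in four stages:
\begin{enumerate}
\item reset site $k$;
\item exchange the letters at $k$ and $i$ by Lemma \ref{lem:exchange};
\item reset site $k$ again, which gives the word $(t^i)^k$;
\item run backwards the reset of site $k$ for the word $t^i$.
\end{enumerate}
For $0<i\le j$ and $t_i\ne0$ take $k=0$. In this case no zero occurs in $[0,i]$, so all transpositions of different letters in the second stage are moves. If $i=j$ and $t_j=0$, one conversion suffices. For $i>j$ take $k=j$; all sites of $[j,i]$ admit all three letters. The recursion has depth at most two, so the number of disturbed sites is bounded.
\end{proof}

\subsection{Choice of the ladders}

Put $\iota_i^a(z)=f_{\vartheta_i}(z_i^a)-f_{\vartheta_i}(z)$. Suppose that points $z,z'$ are within $O(1/N)$ of types satisfying the inclusions required for \eqref{eq:cost}. By \eqref{eq:stirling} and \eqref{eq:weights}, the swap then has cost at most
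\begin{equation}\label{eq:iota}
\max\{\iota_i^a(z)+\iota_{i+1}^b(z'),\ \iota_{i+1}^a(z)+\iota_i^b(z')\}.
\end{equation}
One choice is always available. For a letter $a=\pm$, take whichever of $z_i^a,z_{i+1}^a$ has the larger $|m|$; a type with slightly larger $|m|$ lies in both basins. For $a=0$, take $z_i^0$ and a nearby type with $m=0$. In either case
\[
\iota_i^a(z_{i+1}^a)+\iota_{i+1}^a(z_i^a)=(\vartheta_{i+1}-\vartheta_i)\cdot\big(U(z_{i+1}^a)-U(z_i^a)\big),
\]
and both terms on the left are nonnegative. So every swap on $\{i,i+1\}$ has cost at most
\begin{equation}\label{eq:crude}
\Gamma_i=C\,|\vartheta_{i+1}-\vartheta_i|\,\max_a|z_{i+1}^a-z_i^a| .
\end{equation}
Combining \eqref{eq:forms}, \eqref{eq:decomp}, \eqref{eq:within} and Lemmas \ref{lem:moves} and \ref{lem:words}, we obtain
\begin{equation}\label{eq:gaplower}
\Gap(QPQ)\gtrsim\exp\big(-N\max_i\Gamma_i\big).
\end{equation}

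\begin{proof}[Proof of the lower bound in Theorem \ref{thm:order}]
Evaluate the curve of Proposition \ref{prop:land}(iv) at the $M$ points $0,\frac1{M-1},\dots,1$ and at $\xi_0$, in increasing order. This gives a path ladder satisfying \eqref{eq:standing}, with $\tau=0$, $\delta=\Delta(\theta_*)$, and $j$ the index of $\xi_0$. The curve and the points $z_a$ along it are Lipschitz, so $\Gamma_i\le C/M^2$. Apply \eqref{eq:gaplower}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rigid}(b)]
Take $\vartheta_i=\gamma(y_i)$, $j=0$, $\delta=0$ and $\tau=\epsilon$. Then $\Gamma_i\le C\epsilon$ by Proposition \ref{prop:land}(ii), and $Ne^{N\tau}\le e^{2N\epsilon}$. Apply \eqref{eq:gaplower}.
\end{proof}

\subsection{The sharp constant}

The metric \eqref{eq:length} measures the cost of swapping an ordered replica with a disordered one. Swapping two ordered replicas of opposite signs may cost more. We avoid such swaps by doubling a small fraction of the parameters.

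\begin{proof}[Proof of the lower bound in Theorem \ref{thm:sharp}]
Fix $\eta\in(0,y_*)$ and an integer $k\ge1$. Let $h>0$ be small. We take all parameters on $\gamma([0,y_*])$, with $j=\delta=\tau=0$.

\emph{The spacing.} By \eqref{eq:crude} there is $C_0$, depending only on $y_*$, such that on a step of length at most $h/C_0$ in $y$ all swaps have cost at most $h^2/8$. We cover $[0,\eta]$ by at most $C_0\eta/h+1$ such steps. We cover $[\eta,y_*]$ by at most $L(y_*)/h+1$ steps, on each of which $L$ increases by at most $h$.

Let $[y_i,y_{i+1}]$ be a step of the second kind, with midpoint $\bar y$. Its length is $O(h)$, where constants may now depend on $\eta$. Write $z_a(y)=z_a(\gamma(y))$. Since $g_\theta''(m_+)<0$, the difference $m_+-m_s$ is bounded below on $\gamma([\eta,y_*])$. So for small $h$ and large $N$ we may use the points $z_a(\bar y)$ in \eqref{eq:iota}. As $z_a(y)$ is a critical point of $f_{\gamma(y)}$,
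\[
\frac d{dy}\big[f_{\gamma(y)}(z_a(y))-f_{\gamma(y)}(z_a(\bar y))\big]=\gamma'(y)\cdot\big(U(z_a(y))-U(z_a(\bar y))\big).
\]
Integrating from $\bar y$, we see that $\iota_i^a(z_a(\bar y))$ and $\iota_{i+1}^a(z_a(\bar y))$ both equal
\[
\tfrac18(y_{i+1}-y_i)^2\,\gamma'(\bar y)\cdot(U\circ z_a)'(\bar y)+O(h^3).
\]
Adding this for $a=\pm$ and $a=0$ gives $\frac18\lambda(\bar y)^2(y_{i+1}-y_i)^2+O(h^3)$. Hence on all steps, swaps of $\pm$ with $0$ have cost at most $\Gamma=h^2/8+O(h^3)$.

\emph{The ladder.} Double the parameters with the numbers $0,k,2k,\dots$. With
\[
h=\frac{(1+2/k)\,(L(y_*)+C_0\eta)}M
\]
the resulting path has at most $M$ edges when $M$ is large. Fill it up to $M$ edges with copies of $\gamma(0)$ at the beginning. Call an edge \emph{free} if its two parameters agree. All swaps on a free edge have cost $0$. Let $\cM$ be the set of all moves except the swaps of $+$ with $-$ on edges that are not free. We claim that
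\begin{equation}\label{eq:simulate}
\cD(\bar F)\le N^{C_k}\,\cD_\cM(\bar F).
\end{equation}

Let $t\to t'$ be an omitted swap on $\{i,i+1\}$. There is a free edge $\{l,l+1\}$ with $i-k\le l<i$. Mark the two letters to be swapped, and repeat the following $i-l$ times. If there is no zero to the left of the marked pair, convert the letter at site $0$ into a zero. Then take the nearest zero to the left of the pair, and swap it to the right until it has just passed the pair. Each round moves the pair one site to the left. Once the pair is on the free edge, swap it. Then run backwards the same rounds for $t'$, which has the same set of zeros as $t$. This is a path in $\cM$ from $t$ to $t'$ of length $O(kM)$.

Along this path the set of zeros differs from that of $t$ in at most $2k$ sites. Since $p_i(+)=p_i(-)$, the weight of a word depends only on its set of zeros. So all words on the path have weight at least $N^{-C_k}p(t)$. Given a word on the path, $t$ is determined by $i$, the set of zeros of $t$, the position on the path, and the at most $k$ letters overwritten at site $0$. There are at most $N^{C_k}$ choices for these data. Thus \eqref{eq:paths} proves \eqref{eq:simulate}.

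\emph{Conclusion.} Inserting \eqref{eq:simulate} between Lemmas \ref{lem:words} and \ref{lem:moves} gives $\Gap(QPQ)\ge N^{-C}e^{-N\Gamma}$, with $C$ depending on $k$ and $\eta$. Since $M\to\infty$ and $M^2\log N/N\to0$,
\[
\liminf_{N\to\infty}\frac{M^2}N\log\Gap(QPQ)\ge-\frac18\Big(1+\frac2k\Big)^2(L(y_*)+C_0\eta)^2 .
\]
Let $k\to\infty$ and $\eta\to0$.
\end{proof}

\section{Proof of the upper bounds on the gap}

\subsection{The idea}

Swaps inside a set $W$ of vertices do not change the number of ordered replicas in $W$. This number changes only if a replica crosses a barrier, or if an ordered and a disordered replica are exchanged across the boundary of $W$. Such an exchange is likely only on a short edge at both ends of which both phases are likely. So a good ladder has to contain a chain of such edges which leads to a place without a barrier. Related test functions and cuts appear in \cite{Zheng,BR04,WSH2}.

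\subsection{A bad cut for an arbitrary ladder}

For $\emptyset\ne A\subsetneq\Omega$ let $\partial A$ be the set of configurations in $A$ with a neighbor outside $A$. For an edge $\{v,w\}$ put
\[
\Phi_{vw}=\sum_{\sigma\in A}\sum_{\sigma'\notin A}\min\{\pi_v(\sigma)\pi_w(\sigma'),\ \pi_v(\sigma')\pi_w(\sigma)\}.
\]
This is symmetric in $v$ and $w$, and
\begin{equation}\label{eq:Phi}
\Phi_{vw}\le\min\{\pi_w(A),\pi_w(A^c)\}.
\end{equation}

\begin{lemma}\label{lem:heavy}
Let $v_0\in V$ and $\zeta=\frac14\Gap(QPQ)\,\pi_{v_0}(A)\,\pi_{v_0}(A^c)$. There is a self-avoiding path $v_0,\dots,v_n$, with $0\le n\le M$, such that $\Phi_{v_kv_{k+1}}\ge\zeta$ for all $k<n$ and $\pi_{v_n}(\partial A)\ge\zeta$.
\end{lemma}

\begin{proof}
Let $W$ be the set of vertices that can be reached from $v_0$ along edges with $\Phi\ge\zeta$. Let $F(x)=\sum_{v\in W}\mathbf 1_A(x_v)$. By independence, $\Var_\pi F\ge\pi_{v_0}(A)\pi_{v_0}(A^c)$.

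Only edges with exactly one end in $W$ contribute to $\cE_Q(F)$. Such an edge contributes $\Phi_{vw}/(2|E|)$, so $\cE_Q(F)\le\zeta/2$. Also $\cE_P(F)\le\frac12\max_{v\in W}\pi_v(\partial A)$. If this maximum were less than $\zeta$, then \eqref{eq:forms} would give
\[
4\zeta\le\Gap(QPQ)\Var_\pi F\le4\cE(F)<4\zeta .\qedhere
\]
\end{proof}

Next we show that the edges of this path are short. Let $Z_A(\theta)=Z(\theta)\pi_\theta(A)$ be the partition function restricted to $A$. Its logarithm is convex on $\R^2$.

\begin{lemma}\label{lem:step}
Let $\Psi$ be either $\log Z_A$ or $\log Z_A+\log Z_{A^c}$. Let $\cC\subset\R^2$ be compact and $r>0$. Suppose that on the closed $r$-neighborhood of $\cC$ we have $\Psi=N\psi+O(\log N)$, where $\psi$ is smooth with positive definite Hessian. There are $C,\epsilon_1>0$ with the following property. If $\log N/N\le\epsilon\le\epsilon_1$, $\theta_v\in\cC$ and $\Phi_{vw}\ge e^{-N\epsilon}$, then $d=\theta_w-\theta_v$ satisfies
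\[
|d|\le C\sqrt\epsilon\le r,\qquad d\cdot\Hess\psi(\theta_v)\,d\le8\epsilon+C\Big(\epsilon^{3/2}+\frac{\log N}N\Big).
\]
\end{lemma}

\begin{proof}
For a function $H$ write
\[
\mathcal J_H(d)=\tfrac12H(\theta_v)+\tfrac12H(\theta_v+d)-H(\theta_v+d/2).
\]
If $H$ is convex, this is nonnegative, and nondecreasing along rays from $d=0$. Bound each minimum in $\Phi_{vw}$ by the geometric mean, and use $Z\ge\sqrt{Z_AZ_{A^c}}$. This gives
\[
\Phi_{vw}\le\frac{Z_A(\theta_v+d/2)\,Z_{A^c}(\theta_v+d/2)}{Z(\theta_v)\,Z(\theta_w)}\le\exp\big(-\mathcal J_{\log Z_A}(d)-\mathcal J_{\log Z_{A^c}}(d)\big).
\]
Hence $\mathcal J_\Psi(d)\le N\epsilon$.

For $|d'|\le r$ we have $\mathcal J_\Psi(d')=N\mathcal J_\psi(d')+O(\log N)$ and $\mathcal J_\psi(d')\ge c|d'|^2$. By monotonicity along rays, $c\min\{|d|,r\}^2\le C\epsilon$. For small $\epsilon_1$ this proves the first claim. The second follows from $\mathcal J_\psi(d)=\frac18\,d\cdot\Hess\psi(\theta_v)\,d+O(|d|^3)$.
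\end{proof}

\subsection{General targets}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:order}]
Let $\mu=m_+(\theta_*)/2$ and $A=\{S_N\ge\mu N\}$. By \eqref{eq:shape} and $\Delta(\theta_*)\ge0$, we have $g_{\theta_*}(\mu)<\phi_+(\theta_*)$. Choose $r>0$ so that $m_+>\mu$ and $g_\theta(\mu)\le\phi_+-c$ on the closed ball of radius $2r$ around $\theta_*$. On this ball \eqref{eq:stirling} and \eqref{eq:shape} give
\[
\log Z_A=N\phi_++O(\log N),\qquad\pi_\theta(\partial A)\le N^Ce^{-cN}.
\]
So Lemma \ref{lem:step} applies with $\psi=\phi_+$ and with $\cC$ the closed ball of radius $r$.

Take any ladder with $\theta_{v_0}=\theta_*$, and the path of Lemma \ref{lem:heavy}. Since $\pi_{v_0}(A)\ge N^{-C}$ and $\pi_{v_0}(A^c)\ge1/2$, we have $\Gap(QPQ)\le N^C\zeta$. Define $\epsilon\ge\log N/N$ by $e^{-N\epsilon}=\zeta/N$. It suffices to show $\epsilon\ge c/M^2$, and for this we may assume that $\epsilon$ is below a small constant. Then $\pi_\theta(\partial A)<\zeta$ on $\cC$, so the path leaves $\cC$. Until it does, its steps have length at most $C\sqrt\epsilon$. Hence $r\le CM\sqrt\epsilon$.
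\end{proof}

\subsection{Targets on the first order line}

\begin{proof}[Proof of Theorem \ref{thm:rigid}(a)]
Note that $y(\theta)=2Jm_+\le2B$ in the box. Let $\mu$ be half the minimum of $m_+$ on the arc $\gamma([\eta/2,2B])$, and let $A=\{|S_N|\ge\mu N\}$. On the arc, $g_\theta(\mu)<\phi_0=\phi_+$. Choose $r>0$ so that, on the closed $2r$-neighborhood $\mathcal U$ of the arc, the estimate of Proposition \ref{prop:land}(iii) holds, $m_+>\mu$, and $g_\theta(\mu)\le\min\{\phi_0,\phi_+\}-c$. By \eqref{eq:stirling} and \eqref{eq:shape}, on $\mathcal U$ we have
\begin{equation}\label{eq:twophase}
\begin{gathered}
\log Z_A=N\phi_++O(\log N),\qquad\log Z_{A^c}=N\phi_0+O(\log N),\\
\pi_\theta(\partial A)\le N^Ce^{-cN}.
\end{gathered}
\end{equation}
So Lemma \ref{lem:step} applies with $\psi=\phi_++\phi_0$ and with $\cC$ the closed $r$-neighborhood of the arc.

Let $\tau=|\theta_{v_0}-\theta_*|\le\epsilon$. By \eqref{eq:twophase}, $\pi_{v_0}(A)\pi_{v_0}(A^c)\ge N^{-C}e^{-CN\tau}$. So in Lemma \ref{lem:heavy} we have $\zeta\ge e^{-N\epsilon'}$, where
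\[
\epsilon'=\epsilon+C_1\Big(\tau+\frac{\log N}N\Big)\le C\epsilon
\]
and $C_1\ge1$ is a constant. Let $v_0,v_1,\dots$ be the path given by that lemma. Put $y_k=y(\theta_{v_k})$ whenever $\theta_{v_k}\in\mathcal U$. For small $\epsilon_0$ we have $\theta_{v_0}\in\cC$, $|y_0-y_*|\le C\tau$ and $|\theta_{v_0}-\gamma(y_0)|\le C\tau$.

Suppose that $\theta_{v_k}\in\cC$ and $y_k>\eta$. By \eqref{eq:twophase}, $\pi_{v_k}(\partial A)<\zeta$, so the path does not end at $v_k$. By Lemma \ref{lem:step} its next step has length at most $C\sqrt{\epsilon'}\le r$, so $\theta_{v_{k+1}}\in\mathcal U$. By \eqref{eq:Phi} and \eqref{eq:twophase},
\[
e^{-N\epsilon'}\le\Phi_{v_kv_{k+1}}\le N^C\exp\big(-N|\Delta(\theta_{v_{k+1}})|\big).
\]
Thus $|\Delta(\theta_{v_{k+1}})|\le C\epsilon'$. Using the smoothness of $y(\cdot)$ and Proposition \ref{prop:land}(iii), we get
\begin{equation}\label{eq:track}
|y_{k+1}-y_k|\le C\sqrt{\epsilon'},\qquad|\theta_{v_{k+1}}-\gamma(y_{k+1})|\le C\epsilon',
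\end{equation}
with $C$ independent of $k$. For small $\epsilon_0$ it follows that $y_{k+1}\in[\eta/2,2B]$ and $\theta_{v_{k+1}}\in\cC$.

The path is finite. By induction it therefore reaches a first index $n$ with $y_n\le\eta$, and we stop it there.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:sharp}]
Let $\alpha>0$. Suppose that for infinitely many $N$ some ladder with target $\theta_*$ has a gap of at least $e^{-\alpha N/M^2}$. We have to show that $8\alpha\ge L(y_*)^2$.

Fix $\eta\in(0,y_*)$, and run the previous proof with $\epsilon=\alpha/M^2$ and $\tau=0$. Then $y_0=y_*$, $\epsilon\to0$, $\log N/N=o(\epsilon)$ and $\epsilon'=(1+o(1))\epsilon$. By \eqref{eq:track}, for $k<n$,
\[
\theta_{v_{k+1}}-\theta_{v_k}=\gamma'(y_k)(y_{k+1}-y_k)+O(\epsilon),\qquad\theta_{v_k}=\gamma(y_k)+O(\epsilon).
\]
The second estimate of Lemma \ref{lem:step} now reads
\[
\lambda(y_k)^2(y_{k+1}-y_k)^2\le(8+o(1))\epsilon,
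\]
uniformly in $k$. Since $\lambda$ is smooth on $[\eta/2,2B]$, this gives $|L(y_{k+1})-L(y_k)|\le(1+o(1))\sqrt{8\alpha}/M$. Summing over the $n\le M$ steps and letting $N\to\infty$, we obtain
\[
L(y_*)-L(\eta)\le\sqrt{8\alpha}.
\]
Finally let $\eta\to0$.
\end{proof}

\appendix

\section{General preparations}

\begin{lemma}\label{lem:forms}
The inequalities \eqref{eq:forms} hold.
\end{lemma}

\begin{proof}
The spectra of $P$ and $Q$ lie in $[0,1]$. Hence $\cE_Q\le\cE_{Q^2}\le2\cE_Q$, and
\[
\cE_P(F-QF)\le\|F-QF\|^2\le\cE_Q(F).
\]
It follows that each of $\cE_P(F)$ and $\cE_P(QF)$ is at most twice the other plus $2\cE_Q(F)$. Both inequalities now follow from the identity $\cE_{QPQ}(F)=\cE_{Q^2}(F)+\cE_P(QF)$.
\end{proof}

We also use three standard facts. The first is the Efron-Stein inequality. Under a product measure,
\begin{equation}\label{eq:ES}
\Var F\le\sum_i\E\Var_iF,
\end{equation}
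where $\Var_i$ is the variance in coordinate $i$ with the other coordinates fixed.

Second, the random transposition walk on the symmetric group has spectral gap $2/N$ \cite{DS}. Let $\sigma^{kl}$ be $\sigma$ with the spins $k$ and $l$ exchanged. For the uniform measure on $\A_z$ it follows that
\begin{equation}\label{eq:DS}
\Var F\le\sum_{k<l}\E\big(F(\sigma)-F(\sigma^{kl})\big)^2 .
\end{equation}

Third, we use the method of canonical paths. Let each pair $(t,t^*)$ of a family of pairs of words be joined by a path of at most $n_1$ moves from $\cM$. Suppose that all words on this path have weight at least $p(t)/n_2$, and that each move is used at most $n_3$ times altogether. Then Cauchy-Schwarz gives
\begin{equation}\label{eq:paths}
\sum_{(t,t^*)}p(t)\big(\bar F(t)-\bar F(t^*)\big)^2\le n_1n_2n_3\,\cD_\cM(\bar F).
\end{equation}

\section{Analysis of $g_\theta$}

We prove \eqref{eq:shape} and Proposition \ref{prop:land}. The qualitative picture is known from \cite{EOT} and \cite[Appendix D]{EKLV}. We derive it again because we need regularity up to the tricritical point.

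\medskip
\noindent\textbf{The shape.} Let $\Lambda(y)=\log(1+2e^{-\beta}\cosh y)$. For $|m|<1$ define $y$ by
\[
m=\Lambda'(y)=\frac{2\sinh y}{e^\beta+2\cosh y}.
\]
By the Gibbs variational principle, $g_\theta(m)=Jm^2+\Lambda(y)-ym$, and the maximizing $q$ is $2\cosh y/(e^\beta+2\cosh y)$. Therefore
\[
g_\theta'(m)=2Jm-y=2m\,(J-\kappa(y)),\qquad\kappa(y)=\frac{y(e^\beta+2\cosh y)}{4\sinh y}.
\]
We have $\kappa(0)=(e^\beta+2)/4$ and $\kappa(y)\to\infty$. For $y>0$ the derivative $\kappa'(y)$ has the sign of
\[
\frac{\sinh2y-2y}{y\cosh y-\sinh y}-e^\beta .
\]
The coefficients of $y^{2n+1}$, $n\ge1$, in the numerator and the denominator are positive. Their ratio $4^n/n$ increases strictly with $n$. So the quotient increases strictly from $4$ to $\infty$. Consequently $\kappa'>0$ on $(0,\infty)$ if $\beta\le\log4$. If $\beta>\log4$, then $\kappa'$ has exactly one positive zero, at which it changes from negative to positive.

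This proves \eqref{eq:shape}, and it shows that
\begin{equation}\label{eq:ms}
m_s>0\iff\beta>\log4\ \text{ and }\ \min\kappa<J<\kappa(0).
\end{equation}
It also shows that a critical point $m>0$ of $g_\theta$ equals $m_+$ if $g_\theta(m)\ge g_\theta(0)$, or if $J\ge\kappa(0)$.

\medskip
\noindent\textbf{Proof of (i).} If $m_+>0$, then $\kappa'>0$ at the corresponding $y$, so $g_\theta''(m_+)<0$. Since also $\partial_q^2f_\theta<0$, the Hessian of $f_\theta$ at $z_+$ is negative definite. By the implicit function theorem this local maximum continues analytically in $\theta$. By \eqref{eq:shape} the continuation is $z_+$. Differentiating gives $\nabla\phi_+=U(z_+)$ and
\[
\Hess\phi_+=U'\,(-\Hess f_\theta)^{-1}\,(U')^{\mathsf T}.
\]
The Jacobian matrix $U'$ of $U$ at $z_+$ is invertible, because $m_+\ne0$.

\medskip
\noindent\textbf{A change of coordinates.} For $y>0$ and $0<u<1$, let $\chi(y,u)$ be the right side of the first equation in \eqref{eq:Theta}. If $\chi>0$, let $\Theta(y,u)$ be the point $(\beta,J)$ defined by \eqref{eq:Theta}. At this point $e^\beta+2\cosh y=2(\cosh y-1)/u$ and $\kappa(y)=J$. So
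\begin{equation}\label{eq:mq}
(m,q)=u\coth(y/2)\,(1,\coth y)
\end{equation}
is a critical point of $f_\theta$, and
\[
g_\theta(m)-g_\theta(0)=\Lambda(y)-\Lambda(0)-\frac{ym}2=-\log(1-u)-u\,\frac y2\coth\frac y2=:G(y,u).
\]
Conversely, if $m>0$ is a critical point of $g_\theta$, then $\theta=\Theta(y,u)$ with $y=2Jm$ and $u=m\tanh(y/2)$. From \eqref{eq:Theta} we also see that $J-\kappa(0)$ has the sign of $u-\usp(y)$, where
\[
\usp(y)=1-\frac y{\sinh y}.
\]

The function $G(y,\cdot)$ is strictly convex, vanishes at $0$ with negative slope, and tends to $\infty$ at $1$. So for each $\delta\ge0$ the equation $G=\delta$ has a unique root $u_\delta(y)\in(0,1)$. At this root $\partial_uG>0$, and hence $u_\delta$ is analytic on $(0,\infty)$.

\medskip
\noindent\textbf{Proof of (ii) and (iii).} The equation for $u_0$ reads $1+u/2+\dots=1+y^2/12+\dots$. So $u_0$, like $\usp$, is analytic at $0$ and equals $y^2/6+O(y^4)$. For either of these two functions, $\chi$, $J$ and the point \eqref{eq:mq} extend analytically to $y=0$, with the values $4$, $3/2$ and $(0,1/3)$. At $(\log4,3/2)$ we have $J=\kappa(0)$ and $\kappa$ is increasing. Thus $m_+=0$ and $z_+=(0,1/3)$ there.

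Let $y>0$ and $\chi(y,u_0(y))>0$. Then $g_{\gamma(y)}$ has a critical point $m>0$ with $g(m)=g(0)$. Hence $m=m_+$ and $m_s>0$, and \eqref{eq:ms} gives $\chi>4$. So the continuous function $\chi(y,u_0(y))$ starts at $4$ and takes no value in $(0,4)$. Therefore $\gamma$ is defined on all of $[0,\infty)$, and (ii) follows. The bijection in (iii) follows from the change of coordinates and the uniqueness of $u_0(y)$.

A point $\theta$ near a compact arc of the line is $\Theta(y,u)$, with $y=y(\theta)$, $u$ close to $u_0(y)$, and $G(y,u)=\Delta(\theta)$. As $\partial_uG>0$ at $u_0(y)$, we get $|u-u_0(y)|\le C|\Delta(\theta)|$. Since $\Theta$ is smooth, this completes (iii).

\medskip
\noindent\textbf{Proof of (iv).} Comparing power series gives $y(\cosh y-1)>3(\sinh y-y)$, that is, $\chi(y,\usp(y))>4$. So $y\mapsto\Theta(y,\usp(y))$ is an analytic curve on $[0,\infty)$ which starts at $\gamma(0)$. We call it the spinodal. On it $J=\kappa(0)$, so $m_s=0$ and $z_+$ is given by \eqref{eq:mq}. By the change of coordinates it contains every point with $\beta>\log4$ and $J=\kappa(0)$.

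Let $\delta=\Delta(\theta_*)$ and $y_*=y(\theta_*)$. We distinguish three cases.

If $\delta=0$, we take $\gamma$ on $[0,y_*]$, and $\xi_0=0$.

If $\delta>0$ and $m_s(\theta_*)=0$, then $J\ge\kappa(0)$ at $\theta_*$. We follow the spinodal until $\beta$ has its target value, and then increase $J$. On this segment $m_s=0$ and $m_+>0$, so $z_+$ is analytic by (i). We take $\xi_0=1$.

If $\delta>0$ and $m_s(\theta_*)>0$, then $\theta_*=\Theta(y_*,u_\delta(y_*))$ with $u_\delta(y_*)<\usp(y_*)$. We have $u_\delta\ge1-e^{-\delta}$, while $\usp(y)\to0$ as $y\to0$. So there is a largest $y_1\in(0,y_*)$ with $u_\delta(y_1)=\usp(y_1)$. We follow the spinodal up to $y_1$, and then $\Theta(y,u_\delta(y))$ for $y_1\le y\le y_*$. On the second piece $u_\delta\le\usp$, so $\chi>4$, because $\chi$ decreases in $u$. There $G=\delta>0$, so \eqref{eq:mq} is $z_+$ and $\Delta=\delta$. We let $\xi_0$ correspond to $y_1$.

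In each case the curve lies in $\{\beta\ge\log4,\ J>0\}$. It consists of at most two compact pieces, on which it and $z_+$ are analytic. Rescaling the parameter to $[0,1]$ proves (iv). \qed

\end{document}
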